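# A Short Convergence Proof for Nested Column-and-Constraint Generation with Quasiconvex Recourse Cost and Extreme-Point Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Zhao and Zeng that nested column-and-constraint generation solves two-stage robust problems with mixed integer recourse in finitely many iterations. We keep their iteration bounds and their assumptions: a finite optimal value, bounded sets of scenarios and integer recourse decisions, extended relatively complete recourse, and a quasiconvex recourse cost. The proof is one chain of five inequalities, which covers both levels of the algorithm and their tolerances. It uses two conventions that the original pseudocode does not state: generated scenarios are extreme points, and the best solution found is returned. Examples show that the theorem is false if either convention is simply omitted.

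**Key words:** two-stage robust optimization, mixed integer recourse, column-and-constraint generation, finite convergence

## 1 Introduction

Two-stage robust optimization (RO) models a decision that is fixed before some data are known and can be corrected afterwards (Ben-Tal et al. 2004). With a first-stage decision $y$, a scenario $u$, and integer and continuous recourse decisions $z$ and $x$, the linear model reads

$$\min_{y\in\mathbb Y}\ \max_{u\in\mathbb U}\ \min_{(z,x)\in\mathbb F(y,u)}\ cy+gz+dx. \tag{1}$$

Column-and-constraint generation (Zeng and Zhao 2013) solves (1) over a growing list of scenarios, in the manner of the method of Blankenship and Falk (1976) for semi-infinite programs. With mixed integer programming (MIP) recourse, finding the next scenario is itself difficult. Zhao and Zeng (2012) find it by a second generation procedure, over a growing list of integer recourse decisions. Their main result (Corollary 3) states that this *nested* algorithm reaches an optimal solution in finitely many iterations. It continues to be invoked in applications (Chen et al. 2026).

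Their argument passes through five intermediate results. Proposition 1 and Corollary 1, adapted in part from Takeda et al. (2008), reduce the model to one over extreme points. Proposition 2, taken from their earlier work, gives convergence of the outer level with an exact oracle. Proposition 3 reformulates the oracle's problem by enumerating all integer recourse decisions. Proposition 4 shows that the inner level solves that problem, by comparing consecutive iterations.

The closest later analyses known to us concern the outer level. Tsang et al. (2023) allow inexact master problems and assume an exact oracle that outputs extreme points. Subramanyam (2022) and Goerigk et al. (2025) work with finite uncertainty sets, and the latter note that termination does not require a worst-case scenario in every iteration. All these arguments rest on the principle that a repeated element closes the gap. Ours does too, and we claim no novelty for that principle.

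Our contribution has two parts. (i) We show that the intermediate results can be bypassed. One chain of inequalities among the current iterates gives both iteration bounds and optimality. It also covers a positive inner tolerance, for which the inner level is not an exact oracle. (ii) We clarify the statement. The original bound on outer iterations counts extreme points, but the inner level need not return one. We show that the algorithm can then run forever at zero tolerance, and that returning the last iterate can give a wrong answer. We therefore prove the theorem with extreme-point scenarios and with the best iterate returned. No assumption on the model is added.

Section 2 describes the model. Section 3 states the algorithm and proves the theorem. Section 4 examines the two conventions, and Section 5 concludes.

## 2 The Two-stage Robust Model with MIP Recourse

All data are rational. Let

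$$\mathbb Y=\{y\in\mathbb R^m_+\times\mathbb Z^{m'}_+: Ay\ge b\},\qquad \mathbb U=\{u\in\mathbb Z^q_+\times\mathbb R^{q'}_+: Hu\le a\},\qquad \Phi=\{z\in\mathbb Z^n_+: Tz\ge v\},$$

and write $r(y,u,z)=f-Ru-Dy-Gz$. Once $y$, $u$ and $z$ are fixed, the total cost is given by a linear program (LP):

$$F(y,u,z)=cy+gz+\min\{dx:\ Ex\ge r(y,u,z),\ x\in\mathbb R^p_+\}. \tag{2}$$

The three levels of (1) have the values

$$\Theta(y,u)=\min_{z\in\Phi}F(y,u,z),\qquad W(y)=\sup_{u\in\mathbb U}\Theta(y,u),\qquad w^*=\inf_{y\in\mathbb Y}W(y).$$

The following assumptions are those of Zhao and Zeng (2012), except that we do not assume that $w^*$ is attained.

- **(A1)** The sets $\mathbb U$ and $\Phi$ are nonempty and bounded, and $w^*$ is finite.
- **(A2)** The LP in (2) is feasible and bounded for every $(y,u,z)\in\mathbb Y\times\mathbb U\times\Phi$ (*extended relatively complete recourse*).
- **(A3)** For every $y\in\mathbb Y$, the function $\Theta(y,\cdot)$ is quasiconvex on each of the polytopes $\mathbb U^1,\dots,\mathbb U^K$ obtained from $\mathbb U$ by fixing the integer coordinates.

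Recall that a function is quasiconvex if its value at a convex combination of points never exceeds its largest value at those points. Let $\hat U$ be the set of all extreme points of $\mathbb U^1,\dots,\mathbb U^K$. By (A1), both $\hat U$ and $\Phi$ are finite.

## 3 Convergence of Nested Column-and-Constraint Generation

Sections 3.1 and 3.2 recall the two levels of the algorithm, and Section 3.3 contains the convergence proof. The outer and inner tolerances are $\epsilon$ and $\delta$, with $0\le\delta\le\epsilon$. At either level, an *iteration* is one execution of Step 3, which generates one block of columns and constraints.

### 3.1 A Review of the Outer Level

For a nonempty finite set $S\subseteq\mathbb U$, the outer master problem is the MIP

$$\begin{aligned}\mathbf{MP}(S):\quad \min\ \ &cy+\eta\\ \text{s.t.}\ \ &\eta\ge gz^s+dx^s,\quad Ex^s\ge r(y,s,z^s) &&(s\in S),\\ &y\in\mathbb Y,\quad z^s\in\Phi,\quad x^s\ge0 &&(s\in S).\end{aligned}$$

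For fixed $y$, each block can be minimized separately. So $\mathbf{MP}(S)$ is the problem

$$\min_{y\in\mathbb Y}\ \max_{s\in S}\ \Theta(y,s). \tag{3}$$

**Outer-Level Procedure**

1. Set $S=\emptyset$, $LB=-\infty$ and $UB=+\infty$. Take any $y\in\mathbb Y$.
2. Run the inner level at $y$ to obtain a number $ub$ and a scenario $\bar u$. If $ub<UB$, set $UB=ub$ and $\bar y=y$. If $UB\le LB+\epsilon$, return $\bar y$.
3. Choose $\hat u\in\hat U$ with $\Theta(y,\hat u)\ge\Theta(y,\bar u)$, and add it to $S$.
4. Let $y$ be an optimal solution of (3), with value $LB$. If $UB\le LB+\epsilon$, return $\bar y$. Otherwise go to Step 2. □

**Remark 1.** *Two conventions are built into this description.*

*(i) Step 3 adds an extreme point, as Tsang et al. (2023) also require. If $\bar u\in\hat U$, which always holds when $\mathbb U$ is discrete, one can take $\hat u=\bar u$. In general, Carathéodory's theorem writes $\bar u$ as a convex combination of at most $q'+1$ extreme points of its polytope, and it suffices to compare those.*

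*(ii) Each level returns its best iterate, as in the outer procedure of Subramanyam (2022). The original pseudocode returns the last one.*

### 3.2 A Review of the Inner Level

Let $\Pi=\{\pi\ge0: E^t\pi\le d^t\}$ be the dual feasible set of the LP in (2). For $y\in\mathbb Y$ and a nonempty set $Z\subseteq\Phi$, the inner master problem maximizes $cy+\theta$ over $u\in\mathbb U$ and $\theta\in\mathbb R$, with one block of variables and constraints for each $z\in Z$. Writing $r=r(y,u,z)$, the block has either the Karush–Kuhn–Tucker form

$$\theta\le gz+dx^z,\quad Ex^z\ge r,\quad x^z\ge0,\quad \pi^z\in\Pi,\quad (Ex^z-r)^t\pi^z=0,\quad (d^t-E^t\pi^z)^tx^z=0,$$

or the dual form

$$\theta\le gz+r^t\pi^z,\qquad \pi^z\in\Pi.$$

By (A2) and LP duality, either block can be satisfied at a given $(u,\theta)$ exactly when $cy+\theta\le F(y,u,z)$. So in both forms the inner master problem is

$$\max_{u\in\mathbb U}\ \min_{z\in Z}\ F(y,u,z). \tag{4}$$

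**Inner-Level Procedure at $y$**

1. Set $Z=\emptyset$, $lb=-\infty$ and $ub=+\infty$. Take any $u\in\mathbb U$.
2. Solve the recourse MIP to obtain $z\in\Phi$ with $F(y,u,z)=\Theta(y,u)$. If $\Theta(y,u)>lb$, set $lb=\Theta(y,u)$ and $\bar u=u$. If $ub\le lb+\delta$, return $(ub,\bar u)$.
3. Add $z$ to $Z$.
4. Let $u$ be an optimal solution of (4), with value $ub$. If $ub\le lb+\delta$, return $(ub,\bar u)$. Otherwise go to Step 2. □

The original analysis takes for granted that the master problems have optimal solutions. We check this for completeness, since $\mathbb Y$ may be unbounded.

**Proposition 1.** *Assume (A1) and (A2). There is a constant $L$ such that $\Theta(y,\cdot)$ is $L$-Lipschitz on $\mathbb U$ for every $y\in\mathbb Y$. Problem (4) has an optimal solution. So does (3) when the points of $S$ are rational, and in particular when $S\subseteq\hat U$.*

*Proof.* The LP in (2) has value $\max_\pi r(y,u,z)^t\pi$, where $\pi$ ranges over the finitely many vertices of $\Pi$. Let $L$ be the largest value of $\|R^t\pi\|$ at these vertices. Then $F$ is $L$-Lipschitz in $u$, and so is any minimum of $F$ over $z$. As $\mathbb U$ is compact, (4) is solvable.

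The problem $\mathbf{MP}(S)$ is feasible. It is bounded below because $\Theta(y,s)\ge W(y)-L\operatorname{diam}\mathbb U\ge w^*-L\operatorname{diam}\mathbb U$. A feasible linear MIP with rational data that is bounded below attains its minimum (Meyer 1974). □

### 3.3 Convergence of the Nested Algorithm

**Theorem 1.** *Assume (A1)–(A3) and $0\le\delta\le\epsilon$, and run the procedures above, which add extreme points and return their best iterates. However ties are broken, each call of the inner level takes at most $|\Phi|$ iterations, the outer level takes at most $|\hat U|$ iterations, and the output satisfies $W(\bar y)\le w^*+\epsilon$. In particular, $\bar y$ is an optimal solution of (1) when $\epsilon=0$.*

*Proof.* Consider any moment at which the inner level applies its stopping test. The scenario $\bar u$ is a convex combination of extreme points of its polytope, so by (A3) some $\hat u\in\hat U$ satisfies $\Theta(y,\hat u)\ge\Theta(y,\bar u)=lb$. For any such $\hat u$, consider the chain

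$$W(y)\ \le\ ub\ \overset{\text{(a)}}{\le}\ lb+\delta\ \le\ \Theta(y,\hat u)+\delta\ \overset{\text{(b)}}{\le}\ LB+\delta\ \le\ w^*+\delta. \tag{5}$$

The unmarked links always hold: the first because $Z\subseteq\Phi$, the middle one by the choice of $\hat u$, and the last because $S\subseteq\mathbb U$. Each marked link holds as soon as an element repeats.

- If inner Step 2 finds $z\in Z$, then $ub\le F(y,u,z)=\Theta(y,u)\le lb$ by (4). This gives (a).
- If $\hat u\in S$, then $\Theta(y,\hat u)\le LB$ by (3). This gives (b).

Link (a) is the inner stopping test. So inner Step 3 adds only new elements of $\Phi$, and (a) holds when the inner level returns. If (b) also holds at that moment, then $UB\le ub\le LB+\epsilon$ in outer Step 2, and the algorithm stops. So outer Step 3 adds only new elements of $\hat U$. This proves both iteration bounds.

At termination, $UB$ is the value $ub$ that was returned for $\bar y$. The two end links of (5) give $W(\bar y)\le UB\le LB+\epsilon\le w^*+\epsilon$. □

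**Remark 2.** *The reductions that precede the original proof now come out as consequences. With $\epsilon=0$, the theorem shows that $w^*$ is attained. Running the inner level at any $y$ with $\delta=0$, the first three links of (5) give $W(y)=\max_{u\in\hat U}\Theta(y,u)$.*

**Remark 3.** *Zhao and Zeng also propose the dual form for models that violate (A2). Put $F=+\infty$ where the LP is infeasible. The set $\Pi$ is nonempty, since otherwise $F$ would take only infinite values and $w^*$ could not be finite. Hence the dual form still represents (4). The proof of Theorem 1 involves no subtraction. It therefore applies unchanged under (A1) and (A3), provided that the master problems encountered attain their optimal values, with $+\infty$ allowed in (4).*

## 4 Examples: The Role of the Two Conventions

Nothing in this section is needed for Theorem 1. Its purpose is to show that the conventions in Remark 1 cannot simply be deleted from the statement.

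### 4.1 Adding an Arbitrary Worst-Case Scenario

When $\delta=0$, the extreme-point convention only breaks a tie. Indeed, when the inner level returns,

$$\min_{z\in Z}F(y,\hat u,z)\ge\Theta(y,\hat u)\ge lb\ge ub,$$

so $\hat u$ is one of the optimal solutions of the last inner master problem. Other optimal solutions may not serve.

**Proposition 2.** *Let $\delta=\epsilon=0$, and suppose that outer Step 3 adds $\bar u$ itself. There is an instance satisfying (A1)–(A3), with $|\hat U|=|\Phi|=2$, that has an infinite run in which no iterate $y$ is optimal.*

*Proof.* Take $\mathbb Y=\mathbb U=[0,1]$, $\Phi=\{0,1\}$ and

$$F(y,u,z)=\tfrac y2+\min\{x\ge0:\ x\ge2(u-y-z),\ x\ge z-y\}.$$

With $t^+=\max\{t,0\}$, we have

$$F(y,u,0)=\tfrac y2+2(u-y)^+,\qquad F(y,u,1)=1-\tfrac y2.$$

Their minimum $\Theta(y,u)$ is nondecreasing in the scalar $u$, and hence quasiconvex. Moreover, $W(y)=\Theta(y,1)=1-y/2$. So $w^*=1/2$, and the only optimal solution is $y=1$.

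Given $y<1$, start the inner level at $u=s:=(1+y)/2$. There $z=1$ is optimal, and $lb=1-y/2$. For $Z=\{1\}$, the objective of (4) is the constant $1-y/2$, so $s$ may be chosen again and $ub=lb$. The inner level returns the worst-case scenario $s$, which is both its best and its last iterate.

If $s$ is the largest element of $S$, the objective of (3) at $y'$ is

$$\min\Big\{\tfrac{y'}2+2(s-y')^+,\ 1-\tfrac{y'}2\Big\}.$$

The first term has the unique minimizer $y'=s$, with value $s/2<1/2$. The second term is at least $1/2$. So the next iterate is $s$, and $LB=s/2<w^*\le UB$. Starting from $y=0$, induction gives the iterates $1-2^{-k}$ for $k=0,1,2,\dots$, and the outer stopping test never succeeds. □

Subramanyam et al. (2020) show non-termination for a different algorithm, a branch-and-bound scheme for $K$-adaptability.

In two common situations, neither the extreme-point convention nor quasiconvexity is needed. The first argument below is the classical compactness argument (Blankenship and Falk 1976). For the second, compare Dumouchelle et al. (2023).

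**Proposition 3.** *Assume (A1), (A2) and $0\le\delta\le\epsilon$. Suppose that outer Step 3 adds $\bar u$ itself, taken to be rational. If $\delta<\epsilon$, or if $\mathbb Y$ is finite, the algorithm stops after finitely many iterations with $W(\bar y)\le w^*+\epsilon$.*

*Proof.* The inner bound and the final estimate in Theorem 1 did not use $\hat u$. It remains to show that the outer level stops.

Let $\delta<\epsilon$. Whenever outer Step 3 is reached, every $s\in S$ satisfies

$$\Theta(y,s)+\epsilon\le LB+\epsilon<UB\le ub\le\Theta(y,\bar u)+\delta.$$

By Proposition 1, $L\|\bar u-s\|>\epsilon-\delta$. The bounded set $\mathbb U$ contains no infinite family of points separated in this way.

Let $\mathbb Y$ be finite. If Step 4 produces an earlier iterate $y$, for which the inner level returned $(ub,\bar u)$, then $\bar u\in S$. Hence $UB\le ub\le\Theta(y,\bar u)+\delta\le LB+\epsilon$, and the algorithm stops. □

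The second case includes the rostering model of Zhao and Zeng (2012), whose first-stage variables are binary.

### 4.2 Returning the Last Iterate

Take $\delta=\epsilon=0$, $\mathbb Y=\mathbb U=[0,1]$, $\Phi=\{0\}$ and

$$F(y,u,0)=\min\{x\ge0:\ x\ge y+u-1\}.$$

Assumptions (A1)–(A3) hold, $W(y)=y$, and $w^*=0$. Start at $y=0$. Then $UB=0$, and the extreme point $u=0$ is a worst case. For $S=\{0\}$, the objective of (3) vanishes on all of $\mathbb Y$. So Step 4 may select $y=1$, and it stops with $LB=UB=0$. The best iterate $\bar y=0$ is optimal, whereas the last iterate has $W(1)=1$.

## 5 Conclusion

Under the assumptions of Zhao and Zeng, the single chain (5) gives finite convergence of nested column-and-constraint generation with the original bounds $|\Phi|$ and $|\hat U|$. The same chain shows that an inner tolerance as large as the outer one causes no further loss of accuracy.

The algorithm analyzed here generates extreme points and returns its best iterate, and the examples show that exact finite convergence can fail without either convention. Both are inexpensive to implement: the first takes a Carathéodory decomposition and at most $q'+1$ further recourse problems per outer iteration, and the second takes one stored solution per level.
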